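\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\begin{document}

\title{\bfseries A Short Convergence Proof for Momentum-Based Variance Reduction in Federated Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated multiobjective optimization, clients with different data train one model against several losses. Zhao, You, Dao and Peng recently proved that, after $T$ rounds of their algorithm FSMGDA-M-VR, the expected Pareto stationarity measure is $\mathcal{O}(T^{-2/3})$. Their proof controls the client drift by coupled recursions over the local steps. We give a short, self-contained proof in which no recursion is unrolled. Each local direction is compared with the direction that the same sample gives at the server's model, and all quantities are measured in one mean-square norm over the whole run. This yields three linear inequalities in three unknowns, and the theorem follows by solving them. The proof covers both parameter regimes of the original theorem under the same assumptions. It also gives explicit constants, drops one stepsize restriction, and removes several terms from the bound.
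\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C29, 90C15, 90C26.

\section{Introduction}

Multiobjective optimization arises whenever one model must serve several tasks \cite{Sener2018}. The losses seldom have a common minimizer, so for nonconvex problems one seeks a \emph{Pareto stationary} point, where no direction decreases all of them to first order. The classical method moves against the shortest convex combination of the gradients \cite{Fliege2000,Desideri2012}. This combination depends nonlinearly on the gradients, so unbiased gradient estimates need not give an unbiased direction. One remedy is to make the estimation error small, for instance with the momentum estimator STORM \cite{Cutkosky2019}. In the centralized setting this was done by Fernando et al.\ \cite{Fernando2024}, and Chen \cite{Chen2026} analyzed a version with exact minimum-norm weights.

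Federated learning \cite{McMahan2017} adds a second source of error. Clients take several steps on their own data between communications, and their models drift away from the server's model. Control variates \cite{Karimireddy2020} and momentum \cite{Mime2020,Khanduri2021,Cheng2024} both limit the effect of this drift. In particular, Cheng et al.\ \cite{Cheng2024} placed a STORM correction in every local step. For a single objective, their method FedAvg-M-VR attains the rate $\mathcal{O}(T^{-2/3})$ in $T$ rounds, with no bound on the gradients or on the heterogeneity of the clients.

Federated multiobjective optimization (FMOO) has both difficulties. Yang et al.\ \cite{Yang2023} and Askin et al.\ \cite{Askin2024} obtained the rate $\mathcal{O}(T^{-1/2})$ for FSMGDA and FedCMOO, respectively. Zhao, You, Dao and Peng \cite{Zhao2026} then introduced FSMGDA-M-VR, which has the local direction of FedAvg-M-VR and the server step of FSMGDA. Their main result \cite[Theorem 4.1]{Zhao2026} gives the rate $\mathcal{O}(T^{-2/3})$ when the client gradients are bounded in mean square along the iterates. We know of no other proof of this theorem. Theirs follows the scheme of \cite{Cheng2024}, and its longest ingredient is the drift estimate \cite[Lemmas 4.4 and 4.5]{Zhao2026}. There, each local step is split into its mean and its noise, conditionally on all earlier local steps. Both parts depend on the drift being estimated, which leads to coupled recursions, triple sums, and a further auxiliary sequence.

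In this paper, we split the local direction differently. We first evaluate it at the server's model, and only then separate mean from noise. The noise terms of a round become conditionally independent, and all dependence on the local trajectory goes into one remainder. We need only the size of this remainder, which we measure in a mean-square norm over all rounds and clients. Three numbers then describe the run: the size of the server directions, the estimation error, and the remainder. They are bounded in terms of one another by the Cauchy--Schwarz inequality, Pythagoras' theorem, and the triangle inequality, respectively. The drift estimate takes a few lines.

Several ingredients come from earlier work. The algorithm and its parameters are those of \cite{Zhao2026}. The descent step and the final passage from estimated to true gradients are standard, and appear in similar form in \cite{Zhao2026,Chen2026}. The bound on a single noise term is the usual STORM estimate \cite{Cutkosky2019}. Viewing local steps as a perturbation of a centralized method is the idea behind Mime \cite{Mime2020}, and the same remainder occurs in the server-side estimate \cite[Lemma 4.3]{Zhao2026}. Closing a cycle of inequalities between norms of whole sequences is the small-gain method, used in distributed optimization by Nedi\'c, Olshevsky and Shi \cite{Nedic2017}. Our contribution is to combine these so that one decomposition and one norm handle both the server and the clients. No result of these papers is assumed below. Since the algorithm is unchanged, we refer to \cite{Zhao2026} for numerical experiments.

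\section{Preliminaries}

Write $[n]:=\{1,\dots,n\}$. With $S$ objectives and $M$ clients, the FMOO problem is
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ \bigl(f_1(x),\dots,f_S(x)\bigr),\qquad
f_s:=\frac1M\sum_{i=1}^M f_{s,i},\qquad
f_{s,i}(x):=\EE_{\xi\sim\mathcal D_i}[F_s(x;\xi)],
\end{equation}
where $\mathcal D_i$ is the data distribution of client $i$. Let $\mathcal C:=\{\lambda\in[0,1]^S:\sum_s\lambda_s=1\}$.

\begin{definition}[Pareto stationarity]
The \emph{stationarity measure} of \eqref{eq:problem} is
\[
\mathcal G(x):=\min_{\lambda\in\mathcal C}\Bigl\|\sum_{s=1}^S\lambda_s\nabla f_s(x)\Bigr\|^2 .
\]
We call $x$ \emph{Pareto stationary} if $\mathcal G(x)=0$. A random point $x$ is \emph{$\epsilon$-Pareto stationary in expectation} if $\EE[\mathcal G(x)]\le\epsilon$.
\end{definition}

The following conditions on the stochastic gradients are in force throughout.

\begin{assumption}\label{A1}
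There is $L>0$ such that $\nabla F_s(\cdot\,;\xi)$ is $L$-Lipschitz for every $s\in[S]$ and every sample $\xi$.
\end{assumption}

\begin{assumption}\label{A2}
There is $\sigma>0$ such that, for all $x\in\RR^d$, $s\in[S]$, $i\in[M]$ and for $\xi\sim\mathcal D_i$,
\[
\EE[\nabla F_s(x;\xi)]=\nabla f_{s,i}(x),\qquad
\EE\|\nabla F_s(x;\xi)-\nabla f_{s,i}(x)\|^2\le\sigma^2 .
\]
\end{assumption}

By averaging, each $\nabla f_s$ is $L$-Lipschitz as well. As in \cite[Theorem 4.1]{Zhao2026}, the objectives are assumed to be bounded below. For the deterministic starting point $x^0$, we put
\[
\Delta:=\max_{s\in[S]}\bigl(f_s(x^0)-\inf f_s\bigr).
\]
Any larger number may be used in place of $\Delta$.

\section{FSMGDA-M-VR algorithm}

Algorithm \ref{alg} restates the method of \cite{Zhao2026}. The samples $\xi_i^b$ and $\xi_i^{t,k}$ have law $\mathcal D_i$. All samples and the output index $a$ are mutually independent.

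\begin{algorithm}[!ht]
\caption{FSMGDA-M-VR \cite{Zhao2026}}\label{alg}
\KwIn{$x^{-1}=x^0$, positive integers $B,K,T$, stepsizes $\eta,\gamma>0$, momentum $\beta\in(0,1]$}
$g_s^{-1}=\frac1{BM}\sum_{i=1}^M\sum_{b=1}^B\nabla F_s(x^0;\xi_i^b)$ for $s\in[S]$\;
\For{$t=0,\dots,T-1$}{
  \For{each client $i\in[M]$ and objective $s\in[S]$}{
    $x_{s,i}^{t,0}=x^t$\;
    \For{$k=0,\dots,K-1$}{
      $g_{s,i}^{t,k}=\nabla F_s(x_{s,i}^{t,k};\xi_i^{t,k})+(1-\beta)\bigl(g_s^{t-1}-\nabla F_s(x^{t-1};\xi_i^{t,k})\bigr)$\;
      $x_{s,i}^{t,k+1}=x_{s,i}^{t,k}-\eta g_{s,i}^{t,k}$\;
    }
  }
  $g_s^t=\frac1{KM}\sum_{i=1}^M\sum_{k=0}^{K-1}g_{s,i}^{t,k}$ for $s\in[S]$\;
  $g^t=\sum_s\lambda_s^tg_s^t$, where $\lambda^t\in\arg\min_{\lambda\in\mathcal C}\|\sum_s\lambda_sg_s^t\|^2$\;
  $x^{t+1}=x^t-\gamma g^t$\;
}
\KwOut{$(x^a,\lambda^a)$, with $a$ uniform on $\{0,\dots,T-1\}$}
\end{algorithm}

\begin{remark}
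The direction $g^t$ is the projection of the origin onto the convex hull of $g_1^t,\dots,g_S^t$. The variational inequality for this projection reads
\begin{equation}\label{eq:proj}
\langle g_s^t,g^t\rangle\ge\|g^t\|^2,\qquad s\in[S].
\end{equation}
\end{remark}

\section{Convergence analysis}

Let $\mathcal F^t$ be the $\sigma$-algebra generated by the samples drawn before round $t$. It determines $x^t$, $x^{t-1}$ and $g_s^{t-1}$. For a family $u=(u_i^t)$ of random vectors indexed by rounds and clients, define the Hilbert norm
\[
\tn{u}:=\Bigl(\frac1{TM}\sum_{t=0}^{T-1}\sum_{i=1}^M\EE\|u_i^t\|^2\Bigr)^{1/2}.
\]
A family with no client index is regarded as constant in $i$. Inside $\tn{\cdot}$ we omit $t$ and $i$, so a remaining superscript denotes the local step.

Fix $s\in[S]$, and let $n_i^{t,k}(x):=\nabla F_s(x;\xi_i^{t,k})-\nabla f_{s,i}(x)$. The proof rests on the identity
\begin{equation}\label{eq:split}
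g_{s,i}^{t,k}=m_i^t+z_i^{t,k}+r_i^{t,k},
\end{equation}
in which the mean, the noise and the remainder are
\begin{align*}
m_i^t&:=\nabla f_{s,i}(x^t)+(1-\beta)\bigl(g_s^{t-1}-\nabla f_{s,i}(x^{t-1})\bigr),\\
z_i^{t,k}&:=n_i^{t,k}(x^t)-(1-\beta)\,n_i^{t,k}(x^{t-1}),\\
r_i^{t,k}&:=\nabla F_s(x_{s,i}^{t,k};\xi_i^{t,k})-\nabla F_s(x^t;\xi_i^{t,k}).
\end{align*}
Only the remainder involves the local model. Let $\bar z^t$ and $\bar r^t$ be the averages of $z_i^{t,k}$ and $r_i^{t,k}$ over the $KM$ pairs $(i,k)$, and let $e_s^t:=g_s^t-\nabla f_s(x^t)$ for $t\ge-1$. With $g=(g^t)$, our three unknowns are
\[
V:=\tn{g},\qquad
E_s:=\Bigl(\frac1T\sum_{t=-1}^{T-1}\EE\|e_s^t\|^2\Bigr)^{1/2},\qquad
R_s:=\max_{0\le k<K}\tn{r^k}.
\]
The sum in $E_s$ starts at $t=-1$, so $E_s$ bounds the norms of both $(e_s^t)$ and $(e_s^{t-1})$. All three numbers are finite. Indeed, $\|\nabla F_s(x;\xi)\|\le\|\nabla F_s(x^0;\xi)\|+L\|x-x^0\|$ and $\|g^t\|\le\|g_1^t\|$, so every step of the algorithm preserves square integrability.

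The last hypothesis of \cite{Zhao2026} concerns the gradients along the run.

\begin{assumption}\label{A3}
There is $D>0$ such that $\frac1M\sum_{i=1}^M\EE\|\nabla f_{s,i}(x^t)\|^2\le D^2$ for all $t\ge0$ and $s\in[S]$.
\end{assumption}

We now prove one inequality for each unknown. We twice use the fact that, for nonnegative reals,
\begin{equation}\label{eq:quad}
u^2\le v^2+wu\quad\Longrightarrow\quad u\le v+w .
\end{equation}

\begin{lemma}[Descent]\label{L1}
If $\gamma L\le\frac12$, then $V\le\frac43(E_s+\delta)$, where $\delta:=\sqrt{\Delta/(\gamma T)}$.
\end{lemma}

\begin{proof}
Smoothness and \eqref{eq:proj} give
\[
f_s(x^{t+1})-f_s(x^t)\le-\gamma\langle g_s^t-e_s^t,g^t\rangle+\frac{\gamma^2L}{2}\|g^t\|^2
\le-\frac{3\gamma}{4}\|g^t\|^2+\gamma\langle e_s^t,g^t\rangle .
\]
Sum over $t$, take expectations, and divide by $\gamma T$. The Cauchy--Schwarz inequality yields $\frac34V^2\le\delta^2+E_sV$, and \eqref{eq:quad} applies.
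\end{proof}

The other two inequalities share a bound on the noise.

\begin{lemma}[Noise]\label{L2}
Let $\nu:=\beta\sigma+\gamma LV$. Then $\EE[\bar z^t\mid\mathcal F^t]=0$, and
\[
\tn{\bar z}\le\frac{\nu}{\sqrt{KM}},\qquad
\tn{\textstyle\sum_{j<k}z^j}\le\sqrt K\,\nu\quad(0\le k<K).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F^t$ and write
\[
z_i^{t,k}=\beta\,n_i^{t,k}(x^t)+(1-\beta)\bigl(n_i^{t,k}(x^t)-n_i^{t,k}(x^{t-1})\bigr).
\]
The second moment of $n_i^{t,k}(x^t)$ is at most $\sigma^2$. The difference in the last bracket is obtained by centering a vector of length at most $L\|x^t-x^{t-1}\|$, and centering does not increase the second moment. Since $x^0=x^{-1}$ and $x^t-x^{t-1}=-\gamma g^{t-1}$ for $t\ge1$, the triangle inequality gives $\tn{z^k}\le\nu$.

Given $\mathcal F^t$, each $z_i^{t,k}$ has mean zero and depends on $\xi_i^{t,k}$ alone. The $KM$ noise terms of a round are therefore orthogonal. Hence $\tn{\bar z}^2=\frac1{K^2M}\sum_{k}\tn{z^k}^2$ and $\tn{\sum_{j<k}z^j}^2=\sum_{j<k}\tn{z^j}^2$.
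\end{proof}

\begin{lemma}[Estimation error]\label{L3}
We have
\[
E_s\le\frac{\sigma}{\sqrt{\beta BMT}}+\frac{\nu}{\sqrt{\beta KM}}+\frac{2R_s}{\beta}.
\]
\end{lemma}

\begin{proof}
Averaging \eqref{eq:split} over $(i,k)$ gives
\[
e_s^t-\bar r^t=(1-\beta)e_s^{t-1}+\bar z^t .
\]
The two terms on the right are orthogonal, because $e_s^{t-1}$ is $\mathcal F^t$-measurable. Also $\tn{\bar r}\le R_s$ by convexity. Thus Pythagoras' theorem and Lemma \ref{L2} give
\[
\tn{e_s}^2-2E_sR_s\le\tn{e_s-\bar r}^2\le(1-\beta)E_s^2+\frac{\nu^2}{KM}.
\]
The initial error $e_s^{-1}$ is an average of $BM$ independent centered vectors, so $\tn{e_s}^2\ge E_s^2-\sigma^2/(BMT)$. It follows that $\beta E_s^2\le\frac{\sigma^2}{BMT}+\frac{\nu^2}{KM}+2R_sE_s$, and \eqref{eq:quad} applies.
\end{proof}

\begin{lemma}[Drift]\label{L4}
Under Assumption \ref{A3},
\[
R_s\le\eta KL\Bigl(E_s+3D+\frac{\nu}{\sqrt K}+R_s\Bigr).
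\]
\end{lemma}

\begin{proof}
By Assumption \ref{A1}, and by \eqref{eq:split} summed over the first $k$ local steps,
\[
\|r_i^{t,k}\|\le L\|x_{s,i}^{t,k}-x^t\|=\eta L\Bigl\|k\,m_i^t+\sum_{j<k}z_i^{t,j}+\sum_{j<k}r_i^{t,j}\Bigr\| .
\]
The triangle inequality and Lemma \ref{L2} give $R_s\le\eta L(K\tn{m}+\sqrt K\nu+KR_s)$. Finally,
\[
m_i^t=\nabla f_{s,i}(x^t)+(1-\beta)\bigl(e_s^{t-1}+\nabla f_s(x^{t-1})-\nabla f_{s,i}(x^{t-1})\bigr).
\]
Each of the three gradient families has norm at most $D$, by Assumption \ref{A3} and Jensen's inequality. Hence $\tn{m}\le E_s+3D$.
\end{proof}

Solving these inequalities gives the convergence rate. Below, $\lesssim$ hides an absolute constant.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, let each $f_s$ be bounded below, and put
\[
\beta_*:=\Bigl(\frac{MKL^2(1+D^2)^2\Delta^2}{\sigma^4T^2}\Bigr)^{1/3}.
\]
Run Algorithm \ref{alg} with $\beta_*\le\beta\le1$, with $B\ge cK/(T\beta^2)$ for some $c\in(0,1]$, and with
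\begin{equation}\label{eq:steps}
\gamma=\min\Bigl\{\frac1{2L},\frac1L\sqrt{\frac{\beta KM}{54}}\Bigr\},\qquad
\eta KL\le\frac17\min\Bigl\{\beta,\ \sqrt{\frac\beta M},\ \beta^{3/4}\Bigl(\frac{L\Delta}{\sqrt{KM}\,T}\Bigr)^{1/2}\Bigr\}.
\end{equation}
Then
\begin{equation}\label{eq:main}
\EE[\mathcal G(x^a)]\le\EE\Bigl\|\sum_{s=1}^S\lambda_s^a\nabla f_s(x^a)\Bigr\|^2
\le\Bigl(28\sqrt{\frac{S\beta\sigma^2}{cKM}}+2\sqrt{\frac{L\Delta}{T}}\Bigr)^2 .
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item[\rm(i)] If $\beta=\beta_*$ and $B=\lceil K/(T\beta^2)\rceil$, then
\[
\EE[\mathcal G(x^a)]\lesssim S\Bigl(\frac{L(1+D^2)\sigma\Delta}{KMT}\Bigr)^{2/3}+\frac{L\Delta}{T}.
\]
\item[\rm(ii)] If $\beta=\max\{1/T,\beta_*\}$ and $B=\Theta(KT)$, then
\[
\EE[\mathcal G(x^a)]\lesssim S\Bigl(\frac{L(1+D^2)\sigma\Delta}{KMT}\Bigr)^{2/3}+\frac{S\sigma^2}{KMT}+\frac{L\Delta}{T}.
\]
\end{enumerate}
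\end{theorem}

\begin{proof}
Put
\[
\tau:=\sqrt{\frac{\beta\sigma^2}{cKM}},\qquad
\theta:=\frac{\gamma L}{\sqrt{\beta KM}}\le\frac1{\sqrt{54}}<\Bigl(\frac38\Bigr)^2,\qquad
\rho:=\theta\delta^2=\frac{L\Delta}{T\sqrt{\beta KM}} .
\]
The conditions on $\beta$, $B$ and $\eta$ give, respectively,
\[
(1+D^2)\rho\le\tau^2,\qquad
\frac{\sigma}{\sqrt{\beta BMT}}\le\tau,\qquad
\frac{7\eta KL}{\beta}\le\min\Bigl\{1,\frac1{\sqrt{\beta M}},\sqrt\rho\Bigr\}.
\]
As $\eta KL\le\frac17$, we may move $R_s$ to the left in Lemma \ref{L4} and obtain
\[
\frac{2R_s}{\beta}\le\frac{7\eta KL}{3\beta}\Bigl(E_s+3D+\frac\nu{\sqrt K}\Bigr)
\le\frac{E_s}{3}+\tau+\frac{\nu}{3\sqrt{\beta KM}} .
\]
Insert this into Lemma \ref{L3} and use $\nu/\sqrt{\beta KM}\le\tau+\theta V$. The result is $E_s\le5\tau+2\theta V$. By Lemma \ref{L1} and $\theta\delta=\sqrt{\theta\rho}\le\frac38\tau$,
\[
E_s\le5\tau+\tfrac83\theta(E_s+\delta)\le6\tau+\tfrac38E_s .
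\]
Hence $E_s\le10\tau$ for every $s$. The choice of $\gamma$ gives $\delta^2=\max\{2L\Delta/T,\sqrt{54}\,\rho\}$, so $\delta\le\sqrt{2L\Delta/T}+3\tau$. Lemma \ref{L1} now gives $V\le18\tau+2\sqrt{L\Delta/T}$.

Next, $\sum_s\lambda_s^t\nabla f_s(x^t)=g^t-\sum_s\lambda_s^te_s^t$, and $\|\sum_s\lambda_s^te_s^t\|^2\le\sum_s\|e_s^t\|^2$ by convexity. Since $a$ is uniform and independent of the run,
\[
\Bigl(\EE\Bigl\|\sum_s\lambda_s^a\nabla f_s(x^a)\Bigr\|^2\Bigr)^{1/2}
\le V+\Bigl(\sum_sE_s^2\Bigr)^{1/2}\le28\sqrt S\,\tau+2\sqrt{\frac{L\Delta}{T}} .
\]
This proves \eqref{eq:main}, whose first inequality holds because $\lambda^a\in\mathcal C$.

For the two special cases, note that
\[
\frac{\beta_*\sigma^2}{KM}=\Bigl(\frac{L(1+D^2)\sigma\Delta}{KMT}\Bigr)^{2/3}.
\]
In (i), take $c=1$. In (ii), $B\ge cKT$ for a constant $c\in(0,1]$, and $cKT\ge cK/(T\beta^2)$ because $\beta T\ge1$. The bound then follows from $\beta\le\beta_*+1/T$.
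\end{proof}

\begin{remark}
Parts (i) and (ii) contain the two assertions of \cite[Theorem 4.1]{Zhao2026}. That theorem has the same assumptions and the same $\beta$, $\gamma$ and $B$. Its condition on $\eta$ is more restrictive than \eqref{eq:steps}: the minimum also includes $K^{-1/2}$, and $\frac17$ is replaced by a sufficiently small constant $c_\eta$, for which the proof there uses $1152e^2c_\eta^2\le1$. Its bounds are those of (i) and (ii), with $1+S^2$ in place of $S$, with $LS^2\Delta/T$ in place of $L\Delta/T$, and with the additional terms
\[
(1+S^2)\Bigl(\frac{G_0^2}{T}+\frac{\beta_*^2\sigma^2}{KM}\Bigr)\ \text{ in (i)},\qquad
(1+S^2)\Bigl(\frac{G_0^2}{T}+\frac{\sigma^2}{KMT^2}\Bigr)\ \text{ in (ii)},
\]
where $G_0^2=\frac1S\sum_s\|\nabla f_s(x^0)\|^2$. The proof in \cite{Zhao2026} actually reaches these bounds with $S$ in place of $S^2$. Theorem \ref{T1} implies that sharper form too.
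\end{remark}

\begin{corollary}
In the setting of Theorem \ref{T1}, take $\beta=\max\{1/T,\beta_*\}$ and $B=KT$. There is an absolute constant $C$ such that the output is $\epsilon$-Pareto stationary in expectation whenever the number of communication rounds satisfies
\[
T\ge C\max\Bigl\{\frac{S^{3/2}L(1+D^2)\sigma\Delta}{KM\epsilon^{3/2}},\ \frac{S\sigma^2}{KM\epsilon},\ \frac{L\Delta}{\epsilon},\ \frac{\sqrt{KM}\,L(1+D^2)\Delta}{\sigma^2}\Bigr\}.
\]
The run uses $3SMKT$ stochastic gradient evaluations.
\end{corollary}

\begin{proof}
For $C\ge1$, the last entry ensures $\beta_*\le1$. For large $C$, the first three entries make the bound in Theorem \ref{T1}(ii) at most $\epsilon$. The initialization takes $SMB=SMKT$ evaluations, and each round takes $2SMK$.
\end{proof}

\section{Conclusion}

The $\mathcal O(T^{-2/3})$ rate of FSMGDA-M-VR follows from the usual descent inequality and the single identity \eqref{eq:split}. Averaging this identity over a round bounds the estimation error, and summing it along one client's steps bounds the drift. In a mean-square norm over the whole run, the resulting inequalities are linear and are solved by substitution. This proves the theorem of Zhao, You, Dao and Peng in both of its parameter regimes, with explicit constants and with an $L\Delta/T$ term that carries no factor of $S$.

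\end{document}
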